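# Total variation regularization is order-optimal on every network for tracking a slowly drifting optimum under intermittent link faults

Claude

*Autonomous unpublished manuscript*

**Keywords:** Decentralized optimization; Dynamic optimization; Byzantine faults; Minimax error

## Abstract

A network of agents tracks the minimizer of a sum of time-varying, smooth and strongly convex local costs. At every time, an unknown set of links delivers arbitrary messages. This set may change, subject to linear budgets on how often links fail in the long run. For every connected network, we determine the smallest worst-case tracking error, averaged over agents and time, up to an absolute constant factor and an additive term that vanishes with the drift of the minimizer.

The answer is $\delta\Phi/\mu$. Here $\delta$ measures the local gradients at the minimizer, $\mu$ is the strong convexity constant, and $\Phi$ is the value of a linear program over the cuts of the network. For an average of $b$ faulty links per time, $\Phi$ is the concave envelope of the isoperimetric profile at $b$. The lower bound holds for all algorithms and every positive drift. The upper bound is attained by the total variation subgradient method of Xu, Li and Ling, run with the Euclidean norm and with penalty factors given by the dual program.

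When $\delta$ bounds every local gradient at the minimizer, we also construct one set of penalty factors that, with a local projection of the output, is optimal in the same sense for all $b$ at once.

## 1. Introduction

Suppose that $n$ agents, joined by the links of an undirected network, want to follow the moving point

$$\tilde x^{k*}:=\arg\min_{\tilde x\in\mathbb R^p}\ \sum_{i=1}^n f_i^k(\tilde x). \tag{1}$$

Agent $i$ alone sees the cost $f_i^k$, and not before time $k$. Such problems arise in target tracking, adaptive filtering and resource allocation. This paper asks how large the tracking error must be on a given network when some transmitted values are faulty, and which algorithm achieves that error.

Our starting point is the work of Xu, Li and Ling [1]. They penalize the total variation (TV) of the local iterates and take one subgradient step per time, which limits the pull of any faulty value. Their error bound needs a condition that forces the regular agents into consensus, yet the method also works in experiments where this condition fails. They ask for a tighter condition, point out that the penalty factor is hard to select, and suggest identifying the faults to improve the error. They give no lower bound.

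The TV penalty was brought to this area by Ben-Ameur, Bianchi and Jakubowicz [2], who characterize fault-free static consensus by a cut condition. Norm penalties were later used for stochastic optimization with a server [3] and over networks [4]. A second family of methods uses robust aggregation [5–7]. Its guarantees require the faulty neighbors of every regular agent to carry little weight compared with a spectral gap of the regular network.

Gaucher, Dieuleveut and Hendrikx [7] show that such a requirement is necessary on *some* network with the given spectral parameters. They note that this does not settle any particular network. The lower bounds of [8] concern a class of aggregation rules, and those of [9,10] concern systems with a server. Link attacks are studied in [11] and, for online optimization, in [12]. We know of no earlier result that gives the optimal error of an arbitrary network over all algorithms.

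We let the faults come and go, and restrict only their long-run frequency. Budgets of this kind are used for denial-of-service attacks [13] and mobile adversaries [14]. Like the experiments of [1], we average the error over the agents. A few agents may then be lost, as in almost-everywhere agreement [15,16].

The paper makes four contributions.

1. We prove that no algorithm has worst-case error below $\delta\Phi/(2\mu)$, however slow the drift is, as long as it is positive. This remains true when the faulty links are announced in advance (Section 3.2).
2. We prove that the Euclidean TV method has error at most $168\,\delta\Phi/\mu$, plus a term that vanishes with the drift. The constant is independent of the network, the dimension and the condition number. Neither consensus nor connectivity of the fault-free links is needed (Section 3.3).
3. For uniformly bounded gradients at the minimizer and a budget on the total number of faulty links, we construct penalty factors that achieve the same order without knowledge of the budget (Section 3.4).
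4. We return to malfunctioning agents. On bounded-degree expanders and under slow drift, the method has the optimal error order $\delta m/(\mu n)$ against any $m\le n/2$ permanently malfunctioning agents, wherever they are placed (Section 4).

The proofs borrow several tools. The Lyapunov function is Huber's loss with a data-dependent scale [17], smoothed as in [18]. The passage from vectors to cuts uses random hyperplanes [19]. The budget-free penalty factors combine expander pruning [20] with the $p$-norm flow diffusion of [21].

## 2. Problem formulation and algorithm design

The network $(\mathcal V,\mathcal E)$ is connected and has $n\ge2$ agents. The neighbors of agent $i$ form the set $\mathcal N_i$. For $A\subseteq\mathcal V$, let $\partial A$ be the set of links with exactly one end in $A$. For a vector $a$ indexed by links and $F\subseteq\mathcal E$, write $a(F):=\sum_{e\in F}a_e$. Let $\mathcal C$ be the family of nonempty sets of at most $n/2$ agents. All norms are Euclidean.

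At time $k=1,2,\dots$, each agent $i$ does the following.

Step 1. Learn $f_i^k$.

Step 2. Exchange one message with each neighbor.

Step 3. Output an estimate $x_i^k$ of $\tilde x^{k*}$.

An *algorithm* is any rule for the messages and outputs. It may use unlimited message length, memory, computation and shared randomness. It may also know the network and all parameters introduced below.

At time $k$, the links in a set $\mathcal F^k\subseteq\mathcal E$ are faulty and deliver arbitrary messages in both directions. The faults obey finitely many budgets,

$$\limsup_{T\to\infty}\frac1T\sum_{k=1}^T a_l(\mathcal F^k)\le b_l,\qquad l=1,\dots,K, \tag{2}$$

where $a_l\in\mathbb R_+^{\mathcal E}$ and $b_l\ge0$ are given. The main case is the *total budget* $b$, in which $K=1$ and $a_1\equiv1$. Model (2) also covers a failure rate for each link and a bound on the average number of faulty links at each agent.

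The tracking error is

$$\mathrm{err}:=\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\frac1n\sum_{i\in\mathcal V}\mathbb E\|x_i^k-\tilde x^{k*}\|, \tag{3}$$

where the expectation is over the randomness of the algorithm, if any.

The algorithm that we analyze gives each link a penalty factor $\lambda_{ij}=\lambda_{ji}\ge0$. It takes one subgradient step per time on

$$\sum_{i\in\mathcal V}f_i^k(x_i)+\sum_{\{i,j\}\in\mathcal E}\lambda_{ij}\|x_i-x_j\|.$$

Put $\operatorname{sgn}(v):=v/\|v\|$ and $\operatorname{sgn}(0):=0$. Let $z_{ij}^k\in\mathbb R^p$ be the value that $i$ receives from $j$. It equals $x_j^{k-1}$ unless the link is faulty. The update is

$$x_i^k=x_i^{k-1}-\alpha\nabla f_i^k(x_i^{k-1})-\alpha\sum_{j\in\mathcal N_i}\lambda_{ij}\operatorname{sgn}\big(x_i^{k-1}-z_{ij}^k\big). \tag{4}$$

**Algorithm 1** (Weighted Euclidean TV method, at agent $i$).

Input: $x_i^0$, the stepsize $\alpha$, and $\lambda_{ij}$ for $j\in\mathcal N_i$. For $k=1,2,\dots$:

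1. Evaluate $\nabla f_i^k(x_i^{k-1})$.
2. Broadcast $x_i^{k-1}$ and collect $z_{ij}^k$ for $j\in\mathcal N_i$.
3. Compute $x_i^k$ by (4).

For $p=1$ and equal penalty factors, this is the algorithm of [1]. For $p>1$, we replace its $\ell_1$ norm by the Euclidean norm, an option proposed in [3] and mentioned for networks in [4].

## 3. Performance analysis

Section 3.1 states the assumptions. Section 3.2 defines $\Phi$ and gives the lower bound. Section 3.3 shows that Algorithm 1 matches it, and Section 3.4 removes the need to know the total budget.

### 3.1. Assumptions

**Assumption 1** (Regularity). Every $f_i^k$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, where $0<\mu\le L$.

**Assumption 2** (Heterogeneity). For given $\delta>0$ and $s\in[1,\infty]$, the vectors $g_i^k:=\nabla f_i^k(\tilde x^{k*})$ satisfy

$$\Big(\frac1n\sum_{i\in\mathcal V}\|g_i^k\|^s\Big)^{1/s}\le\delta\quad\text{for all }k.$$

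For $s=\infty$, this means $\max_i\|g_i^k\|\le\delta$.

**Assumption 3** (Drift). We have $\|\tilde x^{k*}-\tilde x^{(k-1)*}\|\le\Theta$ for all $k$, with $\tilde x^{0*}:=\tilde x^{1*}$.

These are quantitative forms of the assumptions in [1] on the costs. The case $s=2$ is mean-square heterogeneity.

An *instance* consists of costs obeying Assumptions 1–3, fault sets obeying (2), and a rule for the faulty messages. The minimax error is

$$E^*:=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathrm{err}.$$

### 3.2. A lower bound for all algorithms

Put $w(A):=(|A|/n)^{1-1/s}$ for $A\in\mathcal C$, and $w(\emptyset):=0$. Imagine that each set $A$ is cut off from the other agents for a fraction $t_A$ of the time. The most harmful such schedule has value

$$\Phi:=\max\Big\{\sum_{A\in\mathcal C}t_Aw(A):\ t\ge0,\ \ \sum_At_A\le1,\ \ \sum_At_A\,a_l(\partial A)\le b_l\ \ \forall l\Big\}. \tag{5}$$

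This linear program is feasible and bounded, so duality gives

$$\Phi=\min\Big\{y_0+\sum_{l=1}^Ky_lb_l:\ y\ge0,\ \ w(A)\le y_0+\sum_{l=1}^Ky_l\,a_l(\partial A)\ \ \forall A\in\mathcal C\Big\}. \tag{6}$$

For a total budget we write $\Phi(b)$. By (6), it is the least concave majorant of the isoperimetric profile $b\mapsto\max\{w(A):|A|\le n/2,\ |\partial A|\le b\}$. Using a single set in (5) shows that

$$\Phi(b)\ge w(A)\min\{1,\ b/|\partial A|\}\qquad\text{for all }A\in\mathcal C. \tag{7}$$

The following theorem is proved in Appendix A.

**Theorem 1.** *For every connected network, all budgets (2) and every $\Theta>0$,*

$$E^*\ge\frac{\delta\,\Phi}{2\mu}.$$

*The bound holds even if the costs are quadratic, every local minimizer moves by at most $\Theta$ per time, faulty links only deliver blank messages, and the sets $\mathcal F^k$ are known in advance. It also holds if any number of exchanges is allowed within each time.*

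### 3.3. Tracking performance

A quadratic Lyapunov function charges a fault in proportion to the error of the agent that receives it. We need a bounded charge, so we clip the errors. The first lemma shows that the TV forces still control the clipped errors, through a random cut and with no dependence on $p$. Appendix B contains its proof.

**Lemma 1.** *Let $e_1,\dots,e_n\in\mathbb R^p$, let $\rho>0$, and put $u_i:=e_i/\max\{\rho,\|e_i\|\}$. There is a random set $A\in\mathcal C\cup\{\emptyset\}$ with the following properties, where $q_{ij}$ is the probability that exactly one of $i,j$ lies in $A$.*

*(a) $q_{ij}\le\langle u_i-u_j,\operatorname{sgn}(e_i-e_j)\rangle$ for all $i,j$.*

*(b) $\|u_i-u_j\|\le3q_{ij}$ whenever $\|u_j\|\le1/4$.*

Part (b) is useful only if most errors lie well inside the clipping radius. We therefore let the radius adapt to the errors. For $\rho_0>0$ and $e=[e_i]$, define

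$$W(e):=\max\Big\{\sum_i\Big(\langle u_i,e_i\rangle-\frac{\rho_0}2\|u_i\|^2\Big):\ \|u_i\|\le1\ \ \forall i,\ \ \sum_i\|u_i\|^2\le\frac n{64}\Big\}. \tag{8}$$

The next lemma is proved in Appendix C.

**Lemma 2.** *The function $W$ has the following properties.*

*(a) $\frac18\sum_i\|e_i\|-\frac{n\rho_0}{128}\le W(e)\le\sum_i\|e_i\|$.*

*(b) $W(e+d)\le W(e)+\frac n8\max_i\|d_i\|$.*

*(c) If $c\in[0,1]$ and $\|e_i'\|\le c\|e_i\|$ for all $i$, then $W(e')\le cW(e)$.*

*(d) The maximizer in (8) is $u_i=e_i/\max\{\rho,\|e_i\|\}$ for some $\rho\ge\rho_0$, and*

$$W(e+d)\le W(e)+\sum_i\langle u_i,d_i\rangle+\frac1{2\rho_0}\sum_i\|d_i\|^2.$$

We can now bound the error at every time and for every fault pattern. The statement allows a set $S$ of agents to be disregarded, which will be needed later. Define

$$D:=n^{1/s}\delta+\max_i\sum_{j\in\mathcal N_i}\lambda_{ij},\qquad \eta:=\frac{\Theta}{\alpha\mu}+2D\sqrt{\frac\alpha\mu}. \tag{9}$$

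**Theorem 2.** *Let Assumptions 1–3 hold and let $0<\alpha\le\mu/L^2$. Suppose that, for some $\gamma\ge0$,*

$$7n\delta\,w(A)\le\lambda(\partial A)+\gamma\qquad\text{for all }A\in\mathcal C. \tag{10}$$

*Fix $S\subseteq\mathcal V$ and let the agents outside $S$ run Algorithm 1. Let $P^k$ be $\lambda(\partial S)$ plus the sum of the penalty factors of those links of $\mathcal F^k$ that have no end in $S$. Put*

$$\bar P^k:=\alpha\mu\sum_{\tau=1}^k(1-\alpha\mu)^{k-\tau}P^\tau,\qquad E^k:=\frac1n\sum_{i\notin S}\|x_i^k-\tilde x^{k*}\|.$$

*Then, for all $k$,*

$$E^k\le8(1-\alpha\mu)^kE^0+\frac{8\,(\gamma+3\bar P^k)}{\mu n}+\eta. \tag{11}$$

The proof is in Appendix D. Condition (10) has the same form as the constraint in (6). Thus the dual of the best jamming schedule supplies the penalty factors, and we obtain the main result.

**Theorem 3.** *Let Assumptions 1–3 hold with $\Theta>0$, on any connected network and with any budgets (2). Let $y$ be optimal in (6), and choose*

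$$\lambda:=7n\delta\sum_{l=1}^Ky_la_l,\qquad\alpha:=\min\Big\{\frac\mu{L^2},\ \Big(\frac{\Theta^2}{\mu D^2}\Big)^{1/3}\Big\}. \tag{12}$$

*Then*

$$\frac{\delta\,\Phi}{2\mu}\ \le\ E^*\ \le\ \sup_{\text{instances}}\mathrm{err}(\text{Algorithm 1})\ \le\ \frac{168\,\delta\,\Phi}\mu+3\Big(\frac{\Theta D^2}{\mu^2}\Big)^{1/3}+\frac{L^2}{\mu^2}\,\Theta. \tag{13}$$

*The number $D$ does not depend on $\Theta$, so the last two terms vanish as $\Theta\to0$.*

**Proof.** The first inequality is Theorem 1. Condition (10) holds with $\gamma=7n\delta y_0$. Apply Theorem 2 with $S=\emptyset$. Since $\sum_{k\le T}\bar P^k\le\sum_{k\le T}P^k$, the budgets bound the long-run average of $\bar P^k$ by $7n\delta\sum_{l\ge1}y_lb_l$. Hence

$$\mathrm{err}\le\frac{56\,\delta}\mu\Big(y_0+3\sum_{l\ge1}y_lb_l\Big)+\eta\le\frac{168\,\delta\,\Phi}{\mu}+\eta.$$

Substituting $\alpha$ into (9) gives (13). □

For a total budget, (12) gives all links the same factor, namely $7n\delta$ times a slope of $\Phi$ at $b$. This is a worst-case answer to the selection problem raised in [1]. Moreover, Theorem 1 allows the faults to be announced. Under (2) and slow drift, even perfect fault identification can therefore gain only a constant factor.

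**Remark 1** (Fast drift). Suppose that $I$ exchanges are allowed per time, and that $\mathcal F^k$ contains every link that fails in any of them. Repeat (4) $I$ times with the same costs. Theorem 2, applied to this inner loop with zero drift, gives

$$E^k\le8(1-\alpha\mu)^I(E^{k-1}+\Theta)+\frac{8(\gamma+3P^k)}{\mu n}+2D\sqrt{\alpha/\mu}.$$

Take $\alpha$ small and then $I$ large. With no limit on $I$, the minimax error thus lies between $\delta\Phi/(2\mu)$ and $168\,\delta\Phi/\mu$ for every $\Theta>0$.

**Remark 2** (The lower bound needs both drift and intermittent faults). Let the network have edge connectivity $c$, and let the total budget be $b<c/2$. Following the idea of [22], each agent can send its cost to every other agent along $c$ link-disjoint paths.

If $\Theta=0$, let agent $i$ send $f_i^1$ at every time. One faulty link at one time spoils at most one copy for each sender and receiver. By time $T$, at most $bT+o(T)$ of the $cT-O(1)$ received copies are spoiled. The majority is eventually correct, so $E^*=0$. If instead $\Theta>0$ but the faulty links never change, the majority over the paths recovers each $f_i^k$ within $n$ times. The error is then at most $n\Theta$.

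Now join two cliques of $n/2$ agents by $c<n/2$ links and let $b=c/3$. By (7), $\Phi(b)\ge1/6$. Hence $E^*=0$ at $\Theta=0$, whereas $E^*\ge\delta/(12\mu)$ for every $\Theta>0$.

### 3.4. Penalty factors that do not depend on the budget

In this subsection, $s=\infty$ and the budget is a total budget. The choice (12) depends on $b$, which is rarely known. Large factors are needed to hold weakly attached groups when faults are rare, but they amplify frequent faults. We resolve this conflict by placing large factors only near groups that frequent faults could cut off anyway.

Let $\beta:=\min\{|\partial A|:n/4\le|A|\le3n/4\}$. By (7),

$$\Phi(b)\ge\tfrac14\min\{1,\ b/\beta\}. \tag{14}$$

**Lemma 3.** *There is a vector $\nu\in\mathbb R_+^{\mathcal E}$, depending only on the network, with the following properties.*

*(a) $\nu(\partial A)\ge|A|$ for all $A\in\mathcal C$.*

*(b) For every $b\in(0,\beta]$, there is a set $S$ such that $|S|\le n\Phi(b)$, $\nu(\partial S)\le9n\Phi(b)$, and $\nu_e\le10n\Phi(b)/b$ for every link $e$ with no end in $S$.*

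Appendix E gives the construction. The iterates of the agents in $S$ can be dragged far away, so we add a safeguard. Each agent also runs the stand-alone recursion

$$\check x_i^k=\check x_i^{k-1}-\alpha\nabla f_i^k(\check x_i^{k-1}).$$

It outputs $\hat x_i^k$, the projection of $x_i^k$ onto the ball of radius $\delta/\mu$ around $\check x_i^k$. The messages and the update (4) are unchanged.

**Theorem 4.** *Let Assumptions 1–3 hold with $s=\infty$. Run Algorithm 1 with $\lambda=7\delta\nu$ and $0<\alpha\le\mu/L^2$, and output $\hat x_i^k$. Then, for every $b\ge0$ and every instance with total budget $b$,*

$$\mathrm{err}\le\frac{3200\,\delta\,\Phi(b)}\mu+2\eta. \tag{15}$$

The proof is in Appendix F. With the stepsize in (12), $\eta\to0$ as $\Theta\to0$. One algorithm thus follows the whole optimal error curve, from no faults to complete failure. We have not tried to optimize the constants.

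## 4. Malfunctioning agents and examples

Let $\Delta$ be the maximum degree and let $h:=\min_{A\in\mathcal C}|\partial A|/|A|$ be the edge expansion.

### 4.1. Malfunctioning agents

First suppose that at time $k$ the agents in a set $\mathcal M^k$ send arbitrary values but continue to compute. The target is still (1).

**Corollary 1.** *Let Assumptions 1–3 hold with $\Theta>0$, and let the long-run average of $|\mathcal M^k|$ be at most $m$. The minimax error is at least $\delta\Phi(m)/(2\mu)$. It is at most $168\,\Delta\,\delta\,\Phi(m)/\mu$, plus a term that vanishes as $\Theta\to0$.*

**Proof.** The proof of Theorem 1 only needs to block the messages that leave $A$. For this it suffices that the at most $|\partial A|$ endpoints of $\partial A$ in $A$ broadcast blanks. For the upper bound, apply Theorem 3 with $b=\Delta m$. Concavity and $\Phi(0)=0$ give $\Phi(\Delta m)\le\Delta\Phi(m)$. □

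Next consider the model of [1]. A fixed set $\mathcal M$ of $m$ agents is malfunctioning, and all links between the $r=n-m$ regular agents $\mathcal R$ are reliable. The target $\tilde x^{k*}$ now minimizes $\sum_{i\in\mathcal R}f_i^k$.

**Corollary 2.** *Let the regular costs satisfy Assumptions 1–3 with $s=\infty$, and let $m\le n/2$. Take $\lambda_{ij}=7\delta/h$ and $0<\alpha\le\mu/L^2$. For every placement of $\mathcal M$,*

$$\limsup_{k\to\infty}\frac1r\sum_{i\in\mathcal R}\|x_i^k-\tilde x^{k*}\|\le\frac{168\,\Delta}h\cdot\frac{\delta m}{\mu r}+2\eta. \tag{16}$$

*On no network can an algorithm guarantee an error below $\delta m/(3\mu r)$ against at most $m$ malfunctioning agents.*

**Proof.** Give the agents of $\mathcal M$ the fictitious costs $\frac\mu2\|x-\tilde x^{k*}\|^2$, so that the target agrees with (1). Theorem 2 applies with $S=\mathcal M$, $\gamma=0$ and $P^k\le7\delta\Delta m/h$. Multiplying (11) by $n/r\le2$ gives (16).

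The lower bound is the standard argument of [9]. Let all costs be $\frac\mu2\|x-\theta_i\|^2$, with $\theta_i=0$ on $\mathcal R$ and a common $\theta_i$ of norm $\delta n/(\mu r)$ on $\mathcal M$. Let all agents follow the algorithm. The run is the same whether or not $\mathcal M$ counts as malfunctioning, and both cases satisfy the assumptions. The two targets are $\delta m/(\mu r)$ apart. So the average distances $E_0,E_1$ from the outputs on $\mathcal R$ to these targets sum to at least this value. The errors in the two cases are at least $E_0$ and $E_1/2$, and the claim follows. □

When $\Delta/h$ is bounded, so is $D/\delta$, and $\eta$ does not grow with $n$. A bounded-degree expander is then as robust as a complete network, up to a constant and the term $2\eta$. By comparison, $\Delta$ malfunctioning agents can isolate one regular agent, which already violates the hypotheses of [1,4–7].

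### 4.2. Examples

Let $s=\infty$. Besides (14), the definition of $h$ gives $\Phi(b)\le\min\{1/2,\ b/(nh)\}$.

**Example 1.** On a line, $\Phi(b)=\frac{\lfloor n/2\rfloor}n\min\{1,b\}$. Suppose instead that the two end links may always fail and all others have budget zero, which is the placement in the line experiment of [1]. Then $\Phi=2/n$ for $n\ge5$.

**Example 2.** A cubic grid of fixed dimension $d$ has $h\asymp n^{-1/d}$ and $\beta\asymp n^{1-1/d}$ [23]. Hence $\Phi(b)\asymp\min\{1,\ b/n^{1-1/d}\}$. On bounded-degree expanders, $\Phi(b)\asymp\min\{1,\ b/n\}$.

**Example 3.** Attach a line of $\sqrt n$ agents to a bounded-degree expander by one link. Every $A\in\mathcal C$ has $|A|\le\sqrt n+O(|\partial A|)$. Together with (7) and (14), this gives

$$\Phi(b)\asymp\frac{\min\{1,b\}}{\sqrt n}+\min\Big\{1,\frac bn\Big\}.$$

The ratio $\Phi(b)/b$ falls by a factor of order $\sqrt n$ between $b=1$ and $b=\sqrt n$. The fixed penalty factors of Theorem 4 cover both regimes.

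## 5. Conclusion

Under intermittent link faults and slow positive drift, one linear program determines the best possible tracking error of every network up to an absolute constant. Its primal solution is a jamming schedule that no algorithm can escape. Its dual solution gives TV penalty factors that no attack can exploit by more than a constant factor.

Several questions remain. The drift terms in (13) are not claimed to be optimal. The penalty factors use $\delta$ and the topology, and computing them involves cut problems for which we give no polynomial-time method. For intermittently malfunctioning agents, the bounds differ by a factor of order $\Delta$. For permanent faults, the upper bounds hold on every network, but Remark 2 shows that they need not be optimal beyond expanders.

## Appendix A. Proof of Theorem 1

**Proof.** Let $(t_A)$ be optimal in (5). Split time into periods of length $T_0$. In each period, reserve disjoint intervals, called bursts, of lengths $T_A:=\lfloor t_AT_0\rfloor$ for $A\in\mathcal C$. During a burst of $A$, the links of $\partial A$ deliver blanks. There are no other faults, so (2) holds.

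Let $f_i^k(x)=\frac\mu2\|x-\theta_i^k\|^2$, with $\theta_i^k=0$ outside the bursts. Fix a unit vector $v$. For $A\in\mathcal C$, put

$$\varepsilon:=\frac{|A|}n\le\frac12,\qquad H_A:=\frac\delta{\mu(1-\varepsilon)(2\varepsilon)^{1/s}}.$$

At the $\tau$th time of a burst of $A$, set $\theta_i^k=0$ for $i\notin A$, and set

$$\theta_i^k=\theta^k:=\pm\min\{H_A,\ \Theta\tau,\ \Theta(T_A-\tau)\}\,v\qquad\text{for }i\in A.$$

The sign is constant within a burst. It is drawn uniformly and independently for each burst.

Every $\theta_i^k$ moves by at most $\Theta$ per time, and so does their mean $\tilde x^{k*}$. During the burst, $\tilde x^{k*}=\varepsilon\theta^k$. Thus $\|g_i^k\|$ equals $\mu(1-\varepsilon)\|\theta^k\|$ on $A$ and $\mu\varepsilon\|\theta^k\|$ elsewhere. Assumption 2 follows from

$$\varepsilon(1-\varepsilon)^s+(1-\varepsilon)\varepsilon^s\le2\varepsilon(1-\varepsilon)^s$$

when $s<\infty$, and from $\varepsilon\le1-\varepsilon$ when $s=\infty$.

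During a burst, the agents outside $A$ receive nothing from $A$, and their own costs do not depend on the current sign. Their outputs are therefore independent of that sign, however many exchanges take place.

Truncate all distances at $\max_AH_A$. This preserves the triangle inequality and can only decrease the error. When $\|\theta^k\|=H_A$, the two possible targets are $2\varepsilon H_A\le H_A$ apart. Each agent outside $A$ then has expected truncated error at least $\varepsilon H_A$. The average over all agents is at least

$$(1-\varepsilon)\varepsilon H_A=2^{-1/s}\,\frac\delta\mu\,w(A)\ge\frac{\delta}{2\mu}w(A).$$

This happens at no fewer than $t_AT_0-2H_A/\Theta-2$ times of the burst.

The truncated time averages are bounded, so the reverse Fatou lemma applies. It yields a deterministic sign sequence for which

$$\mathrm{err}\ge\frac\delta{2\mu}\sum_{A\in\mathcal C}w(A)\Big(t_A-\frac{2H_A/\Theta+2}{T_0}\Big).$$

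Let $T_0\to\infty$. □

## Appendix B. Proof of Lemma 1

**Proof.** After scaling, we may assume $\rho=1$. Then $u_i=\Pi(e_i)$, where $\Pi$ is the projection onto the unit ball. For $e\in\mathbb R^p$, put $\varrho:=\min\{1,\|e\|\}$ and

$$Z(e):=\big(\sin(\pi\varrho)\operatorname{sgn}(e),\ \cos(\pi\varrho)\big).$$

This is a continuous map to the unit sphere of $\mathbb R^{p+1}$. It is constant outside the open unit ball. Inside the ball, it stretches radial lengths by $\pi$ and tangential lengths by $\sin(\pi\varrho)/\varrho\le\pi$.

Draw a standard Gaussian vector $\xi\in\mathbb R^{p+1}$ and split the agents by the sign of $\langle\xi,Z(e_i)\rangle$. Let $A$ be the smaller class, with ties broken arbitrarily. A random hyperplane through the origin separates two unit vectors with probability equal to their angle divided by $\pi$ [19]. Hence $\pi q_{ij}$ is the spherical distance between $Z(e_i)$ and $Z(e_j)$.

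(a) The case $e_i=e_j$ is trivial. Otherwise, let $\ell$ be the length of the part of the segment $[e_j,e_i]$ that lies in the unit ball. The image of the segment under $Z$ has length at most $\pi\ell$, so $q_{ij}\le\ell$.

Put $v:=\operatorname{sgn}(e_i-e_j)$. The function $t\mapsto\langle\Pi(e_j+tv),v\rangle$ is nondecreasing, because $\Pi$ is monotone. It has slope one while $e_j+tv$ is in the ball. Its total increase along the segment is $\langle u_i-u_j,v\rangle$, which is therefore at least $\ell$.

(b) First let $\|u_i\|>1/2$. The polar angle of $Z(e_i)$ is $\pi\|u_i\|$, and likewise for $j$. Thus $q_{ij}\ge\|u_i\|-\|u_j\|$. Since $\|u_i\|\ge2\|u_j\|$,

$$\|u_i-u_j\|\le\|u_i\|+\|u_j\|\le3(\|u_i\|-\|u_j\|)\le3q_{ij}.$$

Now let $\|u_i\|\le1/2$. The map $Z$ takes the ball of radius $1/2$ bijectively onto the closed upper hemisphere. There it stretches all lengths by at least $2$, because $\sin(\pi\varrho)\ge2\varrho$. The shortest arc between $Z(e_j)$ and $Z(e_i)$ stays in this hemisphere. Its preimage joins $u_j$ to $u_i$, so $\|u_i-u_j\|\le\pi q_{ij}/2\le3q_{ij}$. □

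## Appendix C. Proof of Lemma 2

**Proof.** (a) For the lower bound, take $u_i=\operatorname{sgn}(e_i)/8$. The upper bound follows from $\|u_i\|\le1$.

(b) By the Cauchy–Schwarz inequality, every feasible $u$ has $\sum_i\|u_i\|\le n/8$.

(c) Aligning $u_i$ with $e_i$ shows that $W(e)$ is the maximum of $\sum_i(\varrho_i\|e_i\|-\rho_0\varrho_i^2/2)$ over $\varrho_i\in[0,1]$ with $\sum_i\varrho_i^2\le n/64$. Term by term,

$$\varrho_i\|e_i'\|-\rho_0\varrho_i^2/2\le c\,\big(\varrho_i\|e_i\|-\rho_0\varrho_i^2/2\big).$$

(d) The point $u=0$ is strictly feasible, so the last constraint in (8) has a Lagrange multiplier. Hence, for some $\rho\ge\rho_0$, the maximizer also maximizes $\sum_i(\langle u_i,e_i\rangle-\rho\|u_i\|^2/2)$ subject only to $\|u_i\|\le1$. This gives the formula for $u_i$.

By strong concavity, the objective of (8) at any feasible $u'$ is at most $W(e)-\frac{\rho_0}2\sum_i\|u_i'-u_i\|^2$. Add $\sum_i\langle u_i',d_i\rangle$ and use

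$$\langle u_i'-u_i,d_i\rangle-\frac{\rho_0}2\|u_i'-u_i\|^2\le\frac{\|d_i\|^2}{2\rho_0}.$$

Maximizing over $u'$ gives the stated inequality. □

## Appendix D. Proof of Theorem 2

**Proof.** Let $W^k$ be the value of $W$ at the vector whose $i$th block is $x_i^k-\tilde x^{k*}$ for $i\notin S$ and zero for $i\in S$. Fix $k$ and write $g_i=g_i^k$. For $i\notin S$, put

$$e_i:=x_i^{k-1}-\tilde x^{k*},\qquad d_i:=g_i+\sum_{j\in\mathcal N_i}\lambda_{ij}\operatorname{sgn}(x_i^{k-1}-z_{ij}^k).$$

For $i\in S$, put $e_i=d_i=0$. Then $\|d_i\|\le D$. By Assumption 3 and Lemma 2(b),

$$W(e)\le W^{k-1}+n\Theta/8. \tag{D.1}$$

Let $u$ be the maximizer in (8) at $e$. By Lemma 2(d), it vanishes on $S$ and Lemma 1 applies to it. Let $A$ and $q_{ij}$ be as in that lemma.

*Step 1: the local gradients.* Let $\mathcal J:=\{j:\|u_j\|\le1/4\}$. The last constraint in (8) gives $|\mathcal J|\ge3n/4$. Since $\sum_{i\in\mathcal V}g_i=0$, Lemma 1(b) yields

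$$-\sum_i\langle g_i,u_i\rangle=\frac1{|\mathcal J|}\sum_{j\in\mathcal J}\sum_i\langle g_i,u_j-u_i\rangle\le\frac3{|\mathcal J|}\sum_{j\in\mathcal J}\sum_i\|g_i\|\,q_{ij}.$$

Consider one realization of $A$. A separated pair has either $i\in A$ or $j\in A$. The separated pairs therefore contribute at most

$$|\mathcal J|\sum_{i\in A}\|g_i\|+|A|\sum_{i\in\mathcal V}\|g_i\|\le|\mathcal J|\,n\delta\,w(A)+|A|\,n\delta\le(|\mathcal J|+n)\,n\delta\,w(A).$$

Here we used Hölder's inequality and $|A|\le n\,w(A)$. Since $3(1+n/|\mathcal J|)\le7$, condition (10) gives

$$-\sum_i\langle g_i,u_i\rangle\le7n\delta\,\mathbb E\,w(A)\le\gamma+\sum_{\{i,j\}\in\mathcal E}\lambda_{ij}q_{ij}. \tag{D.2}$$

*Step 2: the links.* Compare the contribution of each link to $\sum_i\langle u_i,d_i\rangle$ with $\lambda_{ij}q_{ij}$.

- A fault-free link with no end in $S$ contributes $\lambda_{ij}\langle u_i-u_j,\operatorname{sgn}(e_i-e_j)\rangle\ge\lambda_{ij}q_{ij}$, by Lemma 1(a).
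- A link with both ends in $S$ contributes zero, and has $q_{ij}=0$.
- Every other link is counted in $P^k$. It contributes at least $-2\lambda_{ij}\ge\lambda_{ij}q_{ij}-3\lambda_{ij}$.

Combining these bounds with (D.2), we obtain

$$\sum_i\langle u_i,d_i\rangle\ge-\gamma-3P^k.$$

With $e':=e-\alpha d$, Lemma 2(d) now gives

$$W(e')\le W(e)+\alpha(\gamma+3P^k)+\frac{n\alpha^2D^2}{2\rho_0}. \tag{D.3}$$

*Step 3: contraction.* Since $\alpha\le1/L$, the function $\frac12\|x\|^2-\alpha f_i^k(x)$ is convex. Subtracting it from $\frac{1-\alpha\mu}2\|x\|^2$ also leaves a convex function. Its gradient $x-\alpha\nabla f_i^k(x)$ is therefore $(1-\alpha\mu)$-Lipschitz [24, Theorem 2.1.5]. Consequently,

$$e_i'':=e_i'-\alpha\big(\nabla f_i^k(\tilde x^{k*}+e_i')-g_i\big)\quad\text{satisfies}\quad\|e_i''\|\le(1-\alpha\mu)\|e_i'\|.$$

For $i\notin S$, the update (4) reads

$$x_i^k-\tilde x^{k*}=e_i'-\alpha\big(\nabla f_i^k(\tilde x^{k*}+e_i)-g_i\big).$$

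This differs from $e_i''$ by at most $\alpha L\|e_i-e_i'\|\le\alpha^2LD$. Parts (b) and (c) of Lemma 2 give

$$W^k\le(1-\alpha\mu)W(e')+n\alpha^2LD/8. \tag{D.4}$$

*Step 4: summation.* Inequalities (D.1), (D.3) and (D.4) imply

$$W^k\le(1-\alpha\mu)W^{k-1}+\alpha(\gamma+3P^k)+n\Big(\frac\Theta8+\frac{\alpha^2D^2}{2\rho_0}+\frac{\alpha^2LD}8\Big).$$

Unroll this recursion and apply Lemma 2(a) at times $0$ and $k$:

$$E^k\le8(1-\alpha\mu)^kE^0+\frac{8(\gamma+3\bar P^k)}{\mu n}+\frac\Theta{\alpha\mu}+\frac{4\alpha D^2}{\mu\rho_0}+\frac{\rho_0}{16}+\frac{\alpha LD}\mu.$$

Choose $\rho_0=8D\sqrt{\alpha/\mu}$. The two terms containing $\rho_0$ then sum to $D\sqrt{\alpha/\mu}$. The last term is at most $D\sqrt{\alpha/\mu}$ because $\alpha\le\mu/L^2$. This proves (11). □

## Appendix E. Proof of Lemma 3

**Proof.** *Pruning.* Let $S_0$ maximize $|A|-(n/\beta)|\partial A|$ over all sets with $|A|\le3n/4$. The empty set has value zero, and sets with $n/4\le|A|\le3n/4$ have negative value. Hence $|S_0|<n/4$.

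For $A\in\mathcal C$, the set $A\cup S_0$ is admissible. The optimality of $S_0$ gives

$$|A\setminus S_0|\le\frac n\beta\big(|\partial(A\cup S_0)|-|\partial S_0|\big)\le\frac n\beta|\partial A|. \tag{E.1}$$

*A flow out of $S_0$.* Put $\sigma_i=1$ on $S_0$ and $\sigma_i=-1$ elsewhere. Choose an integer $N$ with $2^N>|\mathcal E|$. Let $v\in\mathbb R_+^{\mathcal V}$ minimize the continuously differentiable convex function

$$\frac N{N+1}\sum_{\{i,j\}\in\mathcal E}|v_i-v_j|^{1+1/N}-\sum_i\sigma_iv_i.$$

To see that a minimizer exists, let $R:=\max_iv_i-\min_iv_i$. By connectivity, some link has $|v_i-v_j|\ge R/n$. The function is thus at least

$$\tfrac12(R/n)^{1+1/N}-nR+(n-2|S_0|)\min_iv_i,$$

which tends to infinity with $\|v\|$.

Put $\phi_{ij}:=\operatorname{sgn}(v_i-v_j)|v_i-v_j|^{1/N}$. The optimality conditions are

$$\sum_{j\in\mathcal N_i}\phi_{ij}\ge\sigma_i,\quad\text{with equality if }v_i>0. \tag{E.2}$$

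Define

$$\nu_{ij}:=\frac{2n}\beta+|\phi_{ij}|.$$

(a) Sum (E.2) over $i\in A$. The links inside $A$ cancel, so

$$\sum_{e\in\partial A}|\phi_e|\ge\sum_{i\in A}\sigma_i=|A|-2|A\setminus S_0|.$$

Together with (E.1), this gives $\nu(\partial A)\ge|A|$.

(b) Put $\psi:=2n\Phi(b)/b>0$, and call a link *light* if $|\phi_{ij}|\le\psi/2$. For a light link, the closed interval between $v_i$ and $v_j$ has length at most $\psi^N/2^N$. These intervals have total length less than $\psi^N$. So some level $v_*\in(0,\psi^N)$ lies in none of them. Let $S:=\{i:v_i>v_*\}$.

A link with no end in $S$ has $|v_i-v_j|\le v_*$, and hence $|\phi_{ij}|<\psi$. A link of $\partial S$ is not light, and its flow points out of $S$. Summing the equalities (E.2) over $S$ gives

$$\sum_{e\in\partial S}|\phi_e|=2|S\cap S_0|-|S|\le|S|. \tag{E.3}$$

The left side is nonnegative, so $|S|\le2|S_0|<n/2$.

If $S$ is nonempty, then $S\in\mathcal C$ and $\partial S\ne\emptyset$. By (E.3) and (7),

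$$n\Phi(b)\,\frac{|\partial S|}b=\frac\psi2|\partial S|<|S|\le n\Phi(b)\max\Big\{1,\frac{|\partial S|}b\Big\}.$$

Hence $|\partial S|<b$ and $|S|\le n\Phi(b)$. Both conclusions also hold when $S$ is empty.

Finally, $b\le\beta$ and (14) give $2n/\beta\le8n\Phi(b)/b$. Therefore

$$\nu(\partial S)\le8n\Phi(b)+|S|\le9n\Phi(b).$$

Every link with no end in $S$ has $\nu_e\le8n\Phi(b)/b+\psi=10n\Phi(b)/b$. □

## Appendix F. Proof of Theorem 4

**Proof.** The contraction in Step 3 of Appendix D gives

$$\|\check x_i^k-\tilde x^{k*}\|\le(1-\alpha\mu)\big(\|\check x_i^{k-1}-\tilde x^{(k-1)*}\|+\Theta\big)+\alpha\delta.$$

Let $\zeta_i^k$ be the distance from $\tilde x^{k*}$ to the ball of radius $\delta/\mu$ around $\check x_i^k$. It follows that $\limsup_k\zeta_i^k\le\Theta/(\alpha\mu)\le\eta$. Comparing $\hat x_i^k$ with the projection of $\tilde x^{k*}$ onto this ball, we obtain

$$\|\hat x_i^k-\tilde x^{k*}\|\le\min\big\{\|x_i^k-\tilde x^{k*}\|,\ 2\delta/\mu\big\}+\zeta_i^k. \tag{F.1}$$

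If $b>\beta$, then $\Phi(b)\ge1/4$ by (14), and (15) follows from (F.1).

If $0<b\le\beta$, take $S$ from Lemma 3(b). By Lemma 3(a), condition (10) holds with $\gamma=0$. Moreover,

$$P^k\le7\delta n\Phi(b)\Big(9+\frac{10|\mathcal F^k|}b\Big).$$

The long-run averages of $P^k$ and $\bar P^k$ are thus at most $133\,\delta n\Phi(b)$. In (F.1), use Theorem 2 outside $S$ and the bound $2\delta/\mu$ inside $S$. This gives

$$\mathrm{err}\le(24\cdot133+2)\frac{\delta\Phi(b)}\mu+2\eta\le\frac{3200\,\delta\Phi(b)}\mu+2\eta.$$

An instance with budget zero has budget $b$ for every $b>0$. Since $\Phi(b)\le b/2$ by (5), letting $b\to0$ settles this last case. □

## References

[1] W. Xu, Z. Li, Q. Ling, Robust decentralized dynamic optimization at presence of malfunctioning agents, Signal Process. 153 (2018) 24–33.

[2] W. Ben-Ameur, P. Bianchi, J. Jakubowicz, Robust distributed consensus using total variation, IEEE Trans. Autom. Control 61 (6) (2016) 1550–1564.

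[3] L. Li, W. Xu, T. Chen, G. Giannakis, Q. Ling, RSA: Byzantine-robust stochastic aggregation methods for distributed learning from heterogeneous datasets, in: Proceedings of AAAI, 2019.

[4] J. Peng, W. Li, Q. Ling, Byzantine-robust decentralized stochastic optimization over static and time-varying networks, 2020, arXiv:2005.06276.

[5] L. He, S. Karimireddy, M. Jaggi, Byzantine-robust decentralized learning via ClippedGossip, 2022, arXiv:2202.01545.

[6] Z. Wu, T. Chen, Q. Ling, Byzantine-resilient decentralized stochastic optimization with robust aggregation rules, 2022, arXiv:2206.04568.

[7] R. Gaucher, A. Dieuleveut, H. Hendrikx, Unified breakdown analysis for Byzantine robust gossip, in: Proceedings of ICML, 2025.

[8] J. Peng, W. Li, S. Vlaski, Q. Ling, Topology-independent robustness of the weighted mean under label poisoning attacks in heterogeneous decentralized learning, 2026, arXiv:2601.02682.

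[9] S. Karimireddy, L. He, M. Jaggi, Byzantine-robust learning on heterogeneous datasets via bucketing, in: Proceedings of ICLR, 2022.

[10] B. Ruan, X. Wang, Y. Liu, Byzantine-robust distributed SGD: a unified analysis and tight error bounds, 2026, arXiv:2604.10179.

[11] C. Fang, R. Dixit, W. Bajwa, M. Gürbüzbalaban, RESIST: resilient decentralized learning using consensus gradient descent, 2025, arXiv:2502.07977.

[12] Y. Liu, Y. Tang, W. Mei, Zeroth-order algorithms for distributed online optimization against Byzantine edge attacks, 2025, arXiv:2511.05104.

[13] C. De Persis, P. Tesi, Input-to-state stabilizing control under denial-of-service, IEEE Trans. Autom. Control 60 (11) (2015) 2930–2944.

[14] O. Fischer, M. Parter, Distributed CONGEST algorithms against mobile adversaries, 2023, arXiv:2305.14300.

[15] C. Dwork, D. Peleg, N. Pippenger, E. Upfal, Fault tolerance in networks of bounded degree, SIAM J. Comput. 17 (5) (1988) 975–988.

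[16] E. Upfal, Tolerating a linear number of faults in networks of bounded degree, Inf. Comput. 115 (2) (1994) 312–320.

[17] P. Huber, Robust Statistics, Wiley, 1981.

[18] Y. Nesterov, Smooth minimization of non-smooth functions, Math. Program. 103 (1) (2005) 127–152.

[19] M. Goemans, D. Williamson, Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming, J. ACM 42 (6) (1995) 1115–1145.

[20] T. Saranurak, D. Wang, Expander decomposition and pruning: faster, stronger, and simpler, in: Proceedings of SODA, 2019.

[21] K. Fountoulakis, D. Wang, S. Yang, $p$-Norm flow diffusion for local graph clustering, in: Proceedings of ICML, 2020.

[22] D. Dolev, The Byzantine generals strike again, J. Algorithms 3 (1) (1982) 14–30.

[23] B. Bollobás, I. Leader, Edge-isoperimetric inequalities in the grid, Combinatorica 11 (4) (1991) 299–314.

[24] Y. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, 2004.
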